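# A Short Proof of the Uniform Membership Privacy Bound for Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2020) bound the expected membership privacy leakage of a classifier ensemble produced by Stochastic Gradient Langevin Dynamics (SGLD). When the loss is at most $B$, their bound is $\frac B4(e^{2B}-1)$ plus a vanishing sampling error. Their argument combines a leave-one-out estimate with bias and variance estimates for SGLD.

We prove the theorem in four sentences that use none of these estimates. The leakage is at most $B/4$ on every run, and a loss bound valid for all labels forces $e^{2B}-1\ge3$. We also consider a loss bound imposed on only some data-label pairs. The same proof then works whenever $B\ge\frac12\log2$. For small $B$, we show that the statement needs regularity conditions that the original proof uses implicitly, and we give a short, complete proof under such conditions.

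## 1 Introduction

SGLD (Welling and Teh 2011) approximates a Bayesian posterior by adding Gaussian noise to stochastic gradient steps. Predictions are averaged over the iterates. It is natural to ask how much this average reveals about whether a given sample was used in training.

Wu et al. (2020) measure this by a membership privacy leakage (Mpl) loss, and their main theorem bounds its expectation uniformly over samples. Their proof splits a score that dominates the loss into three errors:

1. the difference between two posteriors, controlled by a leave-one-out lemma;
2. the difference between the posterior and the SGLD average, controlled by the finite-time analysis of Chen, Ding, and Carin (2015);
3. the difference between the average loss and the loss of the average, controlled by the variance of SGLD.

We observe that the score need not be split. It is the difference of two numbers in $[0,B]$, so it is already smaller than the allowance made for the first error alone.

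This paper makes three contributions:

- We prove the theorem without any analysis of SGLD. The proof gives a bound on every run, with no error term and with a constant at least three times smaller (Theorem 1).
- We cover sample spaces that omit some labels, for every value of $B$, making explicit the regularity needed when $B$ is small (Theorem 2).
- We determine exactly when the statement holds on such spaces without regularity conditions (Proposition 1).

Section 2 credits earlier work. Section 3 contains the proofs, with the main one in Section 3.3. Section 4 tests the bound on an explicit example.

## 2 Related Work

**Membership Attack.** Shokri et al. (2017) developed membership attacks on learned models, and Sablayrolles et al. (2019) derived the Bayes optimal attack on a posterior sample. Their Property 2 is the closest precedent for our argument. It turns an assumed bound on the score into a bound on the attack, and inequality (3) below is their calculation. What we add is that the elementary bound $B$ on the score implies the theorem of Wu et al.

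**Privacy of SGLD.** Wang, Fienberg, and Smola (2015) showed that a posterior sample is differentially private when the log-likelihood is bounded. The comparison of posterior densities in Lemma 1 is of the same kind. Later, Wu et al. (2021) bounded the Rényi leakage of SGLD under bounded gradients, and Heller and Fetaya (2021) showed that intermediate iterates can be far less private than the posterior. These works concern different quantities.

The only earlier proof we know of the present theorem is the original one. We compare with the sketch in its arXiv version, which does not include the appendix it refers to.

**Convergence of SGLD.** Lemma 2, needed only for the extensions, uses the standard Poisson equation and martingale method (Lamberton and Pagès 2002; Mattingly, Stuart, and Tretyakov 2010; Chen, Ding, and Carin 2015; Vollmer, Zygalakis, and Teh 2016). We prove it in full and claim no novelty for it. Our example uses the known instability of the Euler scheme under superlinear drift (Roberts and Tweedie 1996; Mattingly, Stuart, and Higham 2002).

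## 3 Theoretical Analysis

We first recall the framework of Wu et al., then prove their theorem, and finally treat its variants.

### 3.1 Notation and Setting

A sample is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$, where $\mathcal Y$ contains at least two labels. A classifier with parameter $\theta\in\mathbb R^d$ outputs a probability vector $f(x,\theta)$. Its loss is
$$l(z,\theta)=-\log f_y(x,\theta)\ge0 .$$
Given a prior density $p$, the training set $\mathcal D$ has posterior $p_{\mathcal D}(\theta)\propto p(\theta)\exp(-\sum_{z\in\mathcal D}l(z,\theta))$. Posteriors of other datasets are defined in the same way.

**SGLD.** The iterates satisfy
$$\theta_{t+1}=\theta_t-\frac{\epsilon_t}{2}g_t+\sqrt{\epsilon_t}\,\xi_t. \tag{1}$$
Given the past, the mini-batch gradient $g_t$ has mean $\nabla U(\theta_t)$, where $U=-\log p_{\mathcal D}$, and $\xi_t$ is an independent standard Gaussian vector.

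Unless limits are shown, sums over $t$ run from the end $t_0$ of the burn-in to $t_0+L$. We write
$$S_L=\sum_t\epsilon_t,\qquad r_L=\frac{1+\sum_t\epsilon_t^2}{S_L},\qquad \hat y=\sum_t\frac{\epsilon_t}{S_L}f(x,\theta_t).$$
The loss of the ensemble output $\hat y$ is $\tilde l=-\log\hat y_y$.

**Membership Attack.** The attacker knows the leave-one-out set $\mathcal S=\mathcal D\setminus\{z_n\}$. The prior probability of membership is $\lambda\in(0,1)$. Put $\sigma(u)=1/(1+e^{-u})$ and $t_\lambda=\log\frac{\lambda}{1-\lambda}$, so that $\sigma(t_\lambda)=\lambda$.

### 3.2 Membership Privacy Analytical Framework

Let $\tau=-\log\mathbb E_{p_{\mathcal S}}e^{-l(z,\theta)}$. Adding $z$ to $\mathcal S$ multiplies the posterior density by $e^{\tau-l(z,\theta)}$. By Bayes' rule, an attacker who sees one posterior sample assigns membership the probability $\sigma(\tau-l(z,\theta)+t_\lambda)$.

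For an ensemble, Wu et al. substitute $\tilde l$ for $l(z,\theta)$. With $u_+=\max(u,0)$, the Mpl loss and the measure score are
$$\widetilde{\mathrm{Mpl}}(z,\hat y,\mathcal S)=\big(\sigma(\tau-\tilde l+t_\lambda)-\lambda\big)_+,\qquad \tilde s=\mathbb E_{p_{\mathcal S}}l(z,\theta)-\tilde l. \tag{2}$$
Jensen's inequality gives $\tau-\tilde l\le\tilde s$. Since $0\le\sigma'\le\frac14$,
$$\widetilde{\mathrm{Mpl}}(z,\hat y,\mathcal S)\le\tilde s_+/4. \tag{3}$$
Theorems 1 and 2 are proved by bounding the right side of (3), which is also the starting point of the original proof.

### 3.3 Uniform Bound for the Mpl Loss

We use the assumption of Wu et al.

**Assumption 1.** For all $z$ in the sample space $\mathcal Z$ and all $\theta$, we have $|l(z,\theta)|\le B$. The step sizes decrease, $\sum_{t=1}^\infty\epsilon_t=\infty$, and $\sum_{t=1}^L\epsilon_t^2\big/\sum_{t=1}^L\epsilon_t\to0$.

Wu et al. do not specify $\mathcal Z$ further. Here it is the space $\mathcal X\times\mathcal Y$ of all samples. Section 3.4 allows any subset that contains $\mathcal D$.

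**Theorem 1 (Uniform bound).** *Under Assumption 1, for every sample $z$,*
$$\mathbb E_{SGLD}\big[\widetilde{\mathrm{Mpl}}(z,\hat y,\mathcal S)\big]\le M+O(r_L),\qquad M=\frac B4\,(e^{2B}-1). \tag{4}$$
*In fact, $\widetilde{\mathrm{Mpl}}(z,\hat y,\mathcal S)\le B/4\le M/3$ on every run.*

Inequality (4) is Theorem 1 of Wu et al.

**Proof.** Since $\hat y_y\le1$, we have $\tilde l\ge0$, and hence $\tilde s\le\mathbb E_{p_{\mathcal S}}l(z,\theta)\le B$. By (3), the Mpl loss is at most $B/4$. For any input and parameter, some label has probability at most $1/2$, so $B\ge\log2$. Therefore $e^{2B}-1\ge3$ and $B/4\le M/3$. ∎

### 3.4 Restricted Sample Spaces

Now let $\mathcal Z$ be any set of samples containing $\mathcal D$. The bound $B/4$ still holds for $z\in\mathcal Z$, and it gives (4) whenever $B\ge\frac12\log2$. The remaining case is degenerate: whatever its weights, the classifier gives the label of every sample in $\mathcal Z$ probability above $1/\sqrt2$. We treat it so that our result does not depend on how $\mathcal Z$ is read.

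In this case Assumption 1 alone is not enough, as Section 4 shows. The original proof also relies on more. It invokes Theorem 5 of Chen, Ding, and Carin (2015), which assumes a well-behaved solution of a Poisson equation. We use this type of hypothesis in the following form.

**Assumption 2.** For each $z\in\mathcal Z$ there is a function $\psi\in C^3(\mathbb R^d)$ with
$$\tfrac12\big(\operatorname{tr}\nabla^2\psi-\nabla U\cdot\nabla\psi\big)=\mathbb E_{p_{\mathcal D}}l(z,\theta)-l(z,\cdot). \tag{5}$$
Let $H_t$ be the largest norm of $\psi$ and its first three derivatives on the segment from $\theta_t$ to $\theta_{t+1}$. The variables $W_t=H_t(1+|g_t|+|\xi_t|)^3$ satisfy $\mathbb EW_t^2\le K^2$, with $K$ independent of $t$ and $z$.

The usual hypotheses bound these derivatives, and the moments of $g_t$, by powers of a Lyapunov function (Chen, Ding, and Carin 2015; Vollmer, Zygalakis, and Teh 2016). That function is controlled on segments by its endpoint values. When enough of its moments stay bounded along the chain, Hölder's inequality gives the bound on $W_t$.

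**Theorem 2 (Arbitrary sample space).** *Under Assumptions 1 and 2, for every $B>0$ and uniformly in $z\in\mathcal Z$,*
$$\mathbb E_{SGLD}\big[\widetilde{\mathrm{Mpl}}(z,\hat y,\mathcal S)\big]\le\frac{B^2}{2}+O(r_L).$$
*Since $B^2/2\le M$, inequality (4) follows.*

The proof uses two lemmas about the sampling error
$$\Delta=\mathbb E_{p_{\mathcal D}}l(z,\theta)-\hat l,\qquad \hat l=\sum_t\frac{\epsilon_t}{S_L}\,l(z,\theta_t).$$
The first shows that only the square of $\Delta$ matters, so no separate bias analysis is needed.

**Lemma 1 (Pathwise bound).** *Under Assumption 1, $\tilde s_+\le2B^2+\Delta^2/(2B^2)$.*

**Proof.** We have
$$p_{\mathcal D}=\frac{e^{-l(z_n,\cdot)}}{\mathbb E_{p_{\mathcal S}}e^{-l(z_n,\theta)}}\;p_{\mathcal S}\ \ge\ e^{-B}p_{\mathcal S}\ \ge\ (1-B)\,p_{\mathcal S}.$$
Integrating $l(z,\cdot)\in[0,B]$ gives
$$\mathbb E_{p_{\mathcal S}}l(z,\theta)\le\mathbb E_{p_{\mathcal D}}l(z,\theta)+B^2. \tag{6}$$
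Next, $\log u\le u-1$, and $e^{-v}-1\le-v+v^2/2$ for $v\ge0$. Hence
$$-\tilde l\le\hat y_y-1\le-\hat l+B^2/2. \tag{7}$$
Adding (6) and (7) gives $\tilde s\le\frac32B^2+\Delta$. Finally, $\Delta\le B^2/2+\Delta^2/(2B^2)$. The resulting bound on $\tilde s$ is nonnegative, so it also bounds $\tilde s_+$. ∎

**Lemma 2 (Mean square error).** *Under Assumptions 1 and 2, $\mathbb E\Delta^2=O(r_L)$, with a constant depending only on $B$, $K$ and $\epsilon_1$.*

**Proof.** Below, $C$ denotes constants depending only on $\epsilon_1$, and $\|\cdot\|_2$ is the $L^2$ norm. We write $\mathbb E_t$ for expectation given everything drawn before $g_t$ and $\xi_t$. With derivatives evaluated at $\theta_t$, set
$$X_t=\sqrt{\epsilon_t}\,\xi_t\cdot\nabla\psi+\frac{\epsilon_t}{2}\big(\xi_t^\top\nabla^2\psi\,\xi_t-g_t\cdot\nabla\psi\big).$$
By (1) and Taylor's formula, $\psi(\theta_{t+1})-\psi(\theta_t)=X_t+R_t$. Here $R_t$ consists of the quadratic terms that contain $g_t$, together with a remainder of size at most $H_t|\theta_{t+1}-\theta_t|^3/6$. Thus
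$$|X_t|\le C\epsilon_t^{1/2}W_t,\qquad |R_t|\le C\epsilon_t^{3/2}W_t.$$
By (5), $\mathbb E_tX_t=\epsilon_t\big(\mathbb E_{p_{\mathcal D}}l(z,\theta)-l(z,\theta_t)\big)$. Summing over $t$ gives
$$S_L\Delta=\psi(\theta_{t_0+L+1})-\psi(\theta_{t_0})-\sum_t(X_t-\mathbb E_tX_t)-\sum_tR_t.$$
The martingale differences $X_t-\mathbb E_tX_t$ are orthogonal, so
$$S_L\|\Delta\|_2\le CK\Big(1+\sqrt{S_L}+\sum_t\epsilon_t^{3/2}\Big).$$
By Cauchy–Schwarz, $\big(\sum_t\epsilon_t^{3/2}\big)^2\le S_L\sum_t\epsilon_t^2$. If $S_L\ge1$, squaring therefore gives $\mathbb E\Delta^2\le CK^2r_L$. If $S_L<1$, then $\Delta^2\le B^2\le B^2r_L$. ∎

**Proof of Theorem 2.** By (3) and Lemma 1, the expected Mpl loss is at most $B^2/2+\mathbb E\Delta^2/(8B^2)$. Now apply Lemma 2. ∎

### 3.5 Other Theoretical Perspectives

**Other Hypotheses on the Sampler.** Lemma 1 holds for any sequence of parameters, and $\mathbb E\Delta^2\le\operatorname{Var}\hat l+B\,|\mathbb E\Delta|$. Assumption 2 can therefore be replaced by any hypothesis that makes the bias and variance of $\hat l$ of order $r_L$.

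**Regression.** If the likelihood is a density, the loss may be negative. Theorem 2 still holds with the same leading constant, where $\hat y_y$ is now the averaged density.

To recover (6), let $q_u\propto e^{-u\,l(z_n,\cdot)}p_{\mathcal S}$ for $0\le u\le1$. The derivative of $\mathbb E_{q_u}l(z,\theta)$ in $u$ is minus the covariance of two variables in $[-B,B]$. Its absolute value is at most $B^2$, and integration gives (6).

Hoeffding's lemma (Hoeffding 1963) states that $\log\mathbb Ee^{V}\le\mathbb EV+B^2/2$ when $|V|\le B$. Applied to $V=-l(z,\theta_t)$ with weights $\epsilon_t/S_L$, it gives $-\tilde l\le-\hat l+B^2/2$, as in (7). The only other change is to use $\Delta^2\le4B^2$ at the end of Lemma 2.

## 4 Evaluation

We run no experiments. Instead, we evaluate the bound on an example that shows what Assumption 1 alone can give on a restricted sample space.

### 4.1 Settings

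There are two labels. Each input $x$ has a correct label $y(x)$, and $\mathcal Z=\{(x,y(x)):x\in\mathcal X\}$. Fix a training set of size $N$. The parameter is a real number, with prior $p(\theta)\propto e^{-\theta^4/2}$.

For $R>0$, choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $|\theta|\le R$ and $0$ for $|\theta|\ge R+1$. The classifier gives the correct label probability $e^{-B\chi(\theta)}$, so $l(z,\theta)=B\chi(\theta)$ on $\mathcal Z$.

Take $\epsilon_t=A^4/t$ with $A\ge R+2$. Then Assumption 1 holds. We set $t_0=1$ and draw $\theta_1$ from $p_{\mathcal D}$, which amounts to a perfect burn-in.

### 4.2 Results

**Proposition 1 (Best constant).** *Let $m=\sigma(B+t_\lambda)-\lambda$. On any sample space, Assumption 1 implies $\widetilde{\mathrm{Mpl}}\le m$ on every run. Conversely, for every $\delta>0$ there are $R$ and $A$ for which the example satisfies*
$$\liminf_{L\to\infty}\mathbb E_{SGLD}\big[\widetilde{\mathrm{Mpl}}(z_n,\hat y,\mathcal S)\big]\ge m-\delta.$$

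**Proof.** The upper bound follows from (2) and $\tau-\tilde l\le\tilde s\le B$.

In the example, whenever $|\theta_t|\le R$ or $|\theta_t|\ge R+1$, the update is
$$\theta_{t+1}=(1-\epsilon_t\theta_t^2)\,\theta_t+\sqrt{\epsilon_t}\,\xi_t.$$
Let $E$ be the event that $|\theta_2|\ge2A^3$ and $|\xi_t|\le At$ for all $t\ge2$. On $E$ we have $|\theta_t|\ge A^3t$ for all $t\ge2$, by induction. Indeed, this inequality gives $\epsilon_t\theta_t^2\ge4$, and hence
$$|\theta_{t+1}|\ge3A^3t-A^3t\ge A^3(t+1).$$
So on $E$ every iterate after the first has zero loss, and $\hat y_y\ge1-\epsilon_1/S_L\to1$. By Fatou's lemma,
$$\liminf_{L\to\infty}\mathbb E_{SGLD}\big[\widetilde{\mathrm{Mpl}}\big]\ge\mathbb P(E)\,\big(\sigma(\tau+t_\lambda)-\lambda\big).$$

Fix $R$ and let $A\to\infty$, which does not change $\tau$. If $0<|\theta_1|\le R$, then $\theta_2/A^4\to-\theta_1^3\ne0$, so $|\theta_2|\ge2A^3$ for large $A$. By Chebyshev's inequality, the condition on the noise fails with probability at most $\sum_{t\ge2}(At)^{-2}\le A^{-2}$. Thus $\liminf_{A\to\infty}\mathbb P(E)\ge p_{\mathcal D}([-R,R])$.

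Both posterior densities are at most $e^{NB}p$. As $R\to\infty$, both therefore give $[-R,R]$ mass tending to $1$, and so $\tau\to B$. Choose $R$ large and then $A$ large. ∎

### 4.3 Discussions

**The Need for Regularity.** Since $r_L\to0$, Assumption 1 implies (4) on all sample spaces if and only if $m\le M$. The estimate $\tilde s\le B$ thus proves (4) for every pair $(B,\lambda)$ for which that implication is true.

The implication fails for $\lambda=\frac12$ and $0<B\le\frac13$, because then
$$m=\tfrac12\tanh\tfrac B2\ge\tfrac B4\big(1-\tfrac{B^2}{12}\big)>0.99\cdot\tfrac B4,\qquad M<0.95\cdot\tfrac B4.$$
Some additional hypothesis is therefore unavoidable in Theorem 2.

**What the Bound Says.** The proof of Theorem 1 applies to any training algorithm. Moreover, on the full sample space $M\ge\frac34\log2>\frac12$. With three or more labels, $B\ge\log3$, and so $M>1$. In this setting, inequality (4) does not distinguish SGLD from other optimizers. This does not affect the experimental findings of Wu et al.

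## 5 Conclusions

The uniform bound of Wu et al. follows from two facts: the measure score is at most $B$, and a loss bound valid for all labels is at least $\log2$. The dynamics matter only when the sample space is restricted and $B<\frac12\log2$. There, under standard regularity, one pathwise inequality and one mean square estimate suffice. Explaining the observed privacy advantage of SGLD will require a bound below $B/4$.
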